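\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{The flatness defect of structural descriptor systems with generic nonlinear equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The defect of a control system is the least number of integrations needed to generate its trajectories from free functions. Flat systems are those of defect zero.
We determine the defect, near an equilibrium, of every solvable descriptor system whose equations are generic smooth functions of prescribed linear combinations of the variables and their derivatives. It is the minimum degree of a polynomial determinant, and it is attained by a linear output that does not depend on the nonlinear functions.
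When only a zero pattern is prescribed, the defect is the smallest degree of a nonzero maximal minor of $[A-sF\mid B]$. For the linear system, it is the degree of the greatest common divisor of the same minors.
We deduce a formula for the minimum number of inputs that makes the generic defect of a pattern at most a given integer. This number is the same for unrestricted and dedicated inputs. Computing it, or the generic defect itself, is NP-hard even for acyclic state-space networks.
\end{abstract}

\begin{IEEEkeywords}
structural controllability, descriptor system, differential flatness, defect, input selection
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

Structural methods decide control properties of a large network from the knowledge of which variables enter which equations \cite{lin,liu,murota}. For networks with algebraic constraints, the usual model is the linear descriptor system
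\begin{align}
F\dot x=Ax+Bu,\qquad x\in\R^n,\ u\in\R^m, \label{eq:lin}
\end{align}
whose nonzero coefficients are independent parameters. Terasaki and Sato \cite{ts} studied two minimal controllability problems (MCPs) for this model. Both ask for the fewest inputs that make \eqref{eq:lin} structurally controllable. An input may enter any number of equations in MCP0, and only one equation in MCP1. They solved MCP0 by matching and proved that MCP1 is NP-hard. They also pointed out that independence of all coefficients is a strong assumption for physical systems.

In applications, \eqref{eq:lin} is usually the linearization of a system
\begin{align}
f_i(\dot x,x,u)=0,\qquad i=1,\dots,n, \label{eq:pat}
\end{align}
in which $f_i$ depends on $\dot x_j$, $x_j$, or $u_j$ only when $F_{ij}$, $A_{ij}$, or $B_{ij}$, respectively, is nonzero. It is natural to ask how much of the linear conclusion survives.

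A controllable linear system is \emph{flat}: its trajectories are obtained from free outputs by differentiation alone. For a nonlinear system, some integrations may remain whichever outputs are chosen. Their least number is the \emph{defect} of Fliess, L\'evine, Martin, and Rouchon \cite{flmr}. It is the smallest possible dimension of the inverse dynamics. An upper bound on the defect needs only one good output. A lower bound must exclude all nonlinear outputs, involving any number of derivatives.

We determine the defect for a class that contains \eqref{eq:pat} and also allows exactly known coefficients:
\begin{align}
f_i\bigl(P_i(d/dt)\,w\bigr)=0,\qquad i=1,\dots,n. \label{eq:sys}
\end{align}
Here $w\in\R^N$ collects all variables, each $P_i(s)$ is a given real polynomial matrix, and each $f_i$ is a generic smooth scalar function with $f_i(0)=0$. The matrices $P_i$ can carry Kirchhoff's laws or other linear dynamics, and the functions $f_i$ model element characteristics. We assume that the linearized equations are generically independent, and we work near the equilibrium $w=0$. Under these assumptions we prove the following.
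\begin{itemize}
\item The defect of \eqref{eq:sys} equals an integer $\mu(P)$ defined by linear algebra (Theorem~\ref{thm:main}). A linear output chosen without knowing the $f_i$ attains it. No nonlinear output adapted to the $f_i$ does better, and neither does a noninvertible parameterization with extra free functions.
\item For every pattern in \eqref{eq:pat}, the defect is the smallest degree of a nonzero maximal minor of $[A-sF\mid B]$ (Theorem~\ref{thm:pattern}). The same bipartite graph thus determines linear controllability and the nonlinear defect.
\item For a regular pencil $A-sF$, the least number of inputs that gives defect at most $d$ is $n-r_d$, where $r_d$ is the largest order of a nonzero minor of $A-sF$ of degree at most $d$ (Theorem~\ref{thm:mit}). The gap between MCP0 and MCP1 therefore has no counterpart here. Computing this number or the defect is NP-hard even for diagonal $F$, where both linear MCPs are easy (Theorem~\ref{thm:hard}).
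\end{itemize}

Section~\ref{sec:prev} reviews the tools and earlier work, and Section~\ref{sec:prb} defines the problems. Section~\ref{sec:analysis} proves the theorems, and Section~\ref{sec:concl} discusses their scope. Two supporting statements are proved in the Appendix.

\section{Previous results}\label{sec:prev}

\subsection{Basic concepts of polynomial matrices and graphs}\label{sec:basic}

The degree of a matrix of Laurent series in $1/s$ is the largest exponent of $s$ that occurs in it, with $\deg 0=-\infty$. A square polynomial matrix is \emph{unimodular} if its determinant is a nonzero constant. We use two standard facts about a polynomial matrix $M$ \cite[Sec.~6.3]{kailath}.

First, some unimodular $U$ gives $MU=[\,0\ \ M'\,]$ with $M'$ of full column rank. Second, if $M$ has full column rank, then there are a unimodular $U$ and integers $a_j$ such that
\begin{align*}
MU\diag(s^{-a_j})=\bar M+O(1/s),
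\end{align*}
where the constant matrix $\bar M$ has full column rank. This is \emph{column reduction}, and $\sum_j a_j$ is the largest degree of a maximal minor of $M$. It extends to Laurent polynomial matrices after multiplication by a power of $s$. In both facts, $U$ can be taken over any field that contains the coefficients of $M$.

Throughout, $\xi_1,\xi_2,\dots$ are row vectors of independent indeterminates. For matrices $M_i$ with the same number of columns, $M_L$ is obtained by stacking those with $i\in L$.

\begin{proposition}[Rado \cite{rado}, Perfect \cite{perfect}]\label{prop:rado}
For real matrices $M_i$, $i\in I$, the matrix with rows $\xi_iM_i$ has rank
\[
\min_{L\subseteq I}\bigl(\rank M_L+|I\setminus L|\bigr).
\]
\end{proposition}

The bipartite graph of a pattern $(F,A,B)$ joins equations to variables, with one edge for each nonzero entry of $F$, $A$, or $B$. The edges of $F$ are \emph{s-arcs}, and the others are \emph{ordinary}. The terms of a minor of $[A-sF\mid B]$ correspond to the perfect matchings between its rows and columns, and they cannot cancel. The degree of a nonzero minor is therefore the largest number of s-arcs in such a matching. An edge lies in a perfect matching exactly when it lies in a Dulmage--Mendelsohn (DM) component \cite{murota}. Hence a nonzero minor has degree zero exactly when no DM component of its graph contains an s-arc.

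\subsection{Results on system \eqref{eq:lin}}

Let $\det(A-sF)\neq0$. System \eqref{eq:lin} is controllable, in the sense of \cite{ts}, when the maximal minors of $[A-sF\mid B]$ have no common zero. In general, its defect is the dimension of its uncontrollable part \cite{flmr}, which is the degree of the greatest common divisor of these minors.

Murota \cite{murota} characterized structural controllability through the DM decomposition. From that characterization, \cite{ts} obtains the value $\max\{n-\rank A,1\}$ for MCP0 and reduces set cover to MCP1. Forbidden equations are treated in \cite{ts2}. For $F=I$, both MCPs are solvable in polynomial time \cite{liu,pequito,olshevsky}.

\subsection{Results on nonlinear systems}

The basic obstruction to flatness is the ruled manifold criterion of Sluis \cite{sluis} and Rouchon \cite{rouchon}, which goes back to an argument of Hilbert \cite{hilbert}. It shows that the defect is positive, but does not give its value. Rouchon used it to prove that dynamic feedback linearizability is not generic. He also observed that unstructured genericity is too coarse for practice, because a polymerization reactor is linearizable for generic kinetic and thermal laws. Model \eqref{eq:sys} expresses genericity of this finer kind.

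The closest work is that of Kaminski and Ollivier \cite{ko}. They define the \emph{saddle Jacobi number} of an underdetermined system as the least Jacobi bound over all choices of as many variables as equations. They show that its vanishing, with a nondegeneracy condition, is sufficient for flatness. For \eqref{eq:pat}, it is the smallest degree of a nonzero maximal minor of $[A-sF\mid B]$. Theorem~\ref{thm:pattern} proves the matching lower bound for generic equations, whatever the value of this number.

Flatness of networks with special couplings is studied in \cite{yang,zelazo}, and the design of inputs that make a system flat in \cite{waldherr}.

\section{Problem Settings}\label{sec:prb}

In \eqref{eq:sys}, let $P_i\in\R[s]^{k_i\times N}$, let $P$ be the stacked matrix, and put $\kappa=\sum_i k_i$. Each $f_i$ is smooth near $0\in\R^{k_i}$, and $f_i(0)=0$. Let $R_\xi(s)$ be the $n\times N$ matrix with rows $\xi_iP_i(s)$. Substituting $\xi_i=df_i(0)$ gives the linearization of \eqref{eq:sys}. We call $P$ \emph{solvable} if
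\begin{align}
\rank R_\xi(s)=n, \label{eq:solv}
\end{align}
and we always assume this.

A \emph{solution} is a smooth germ $w(t)$ at $t=0$ that satisfies \eqref{eq:sys}. The basic open sets of solutions are given by open conditions on finitely many derivatives at $t=0$.

Let $\mathcal V$ be a nonempty open set of solutions. A \emph{representation of order $\delta$} on $\mathcal V$ is a system
\begin{align}
\dot\zeta=g(\zeta,y,\dots,y^{(r)}),\qquad w=\varphi(\zeta,y,\dots,y^{(r)}), \label{eq:rep}
\end{align}
with $g$ and $\varphi$ smooth on an open set $O\subseteq\R^\delta\times\R^{q(r+1)}$, such that
\begin{enumerate}
\item every germ $w$ produced by \eqref{eq:rep} is a solution;
\item every element of $\mathcal V$ is produced by \eqref{eq:rep}.
\end{enumerate}
The function $y(t)\in\R^q$ is free, and $q$ and $r$ are arbitrary. The representation is \emph{endogenous} if, along its trajectories, $\zeta$ and $y$ are fixed smooth functions of finitely many derivatives of $w$. In that case $y$ is an output, and the equation for $\zeta$ is its inverse dynamics.

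The \emph{defect} on $\mathcal V$ is the least order of an endogenous representation. This is the local smooth form of the differential-algebraic definition in \cite{flmr}. Defect zero means flatness. A representation of order zero that need not be endogenous is a Monge parameterization; compare \cite{ap}.

A statement holds for \emph{generic} $f=(f_1,\dots,f_n)$ if it holds whenever a certain nonzero polynomial in finitely many Taylor coefficients of $f$ at $0$ does not vanish. Our first problem is to find the defect of \eqref{eq:sys} near $w=0$ for generic $f$. We show that it has a single value, the \emph{generic defect}.

For a pattern $(F,A)$ and an integer $d\ge0$, we then consider two minimal defect problems (MDPs):
\begin{align*}
&\text{(MDP0)}\ \begin{cases}
\text{minimize}&\text{the number of columns of }B\\
\text{subject to}&\text{\eqref{eq:pat} has generic defect}\le d,
\end{cases}\\
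&\text{(MDP1)}\ \begin{cases}
\text{minimize}&\text{the number of columns of }B\\
\text{subject to}&\text{\eqref{eq:pat} has generic defect}\le d,\\
&\text{each column has one nonzero.}
\end{cases}
\end{align*}

\begin{remark}\label{rem:explicit}
If $k_i=1$, the $i$th equation is locally the exact linear equation $P_i(d/dt)w=0$. Equations in explicit form $v_1=\hat f_i(v_2,\dots,v_{k_i})$ with generic $\hat f_i$ are also covered. Indeed, every $f_i$ with $\partial f_i/\partial v_1(0)\ne0$ is a nonvanishing function times such an equation. A nonzero polynomial in the coefficients of $f$ thus becomes a nonzero polynomial in the coefficients of the two factors. For generic $\hat f$, it is nonzero for some choice of the nonvanishing factors, and these do not change the solutions. In particular, our results apply to solvable systems $F\dot x=\hat f(x)+Bu$ with any fixed real $F$ and $B$ and with generic $\hat f$ of any given sparsity.
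\end{remark}

\section{Analysis of the defect and the MDPs}\label{sec:analysis}

\subsection{The defect formula}

Define
\begin{align}
\mu(P):=\min_Y\ \deg_s\det\begin{bmatrix}R_\xi(s)\\ Y(s)\end{bmatrix}, \label{eq:mu}
\end{align}
where $Y$ ranges over the matrices in $\R[s]^{(N-n)\times N}$ that make the determinant nonzero. Such matrices exist by \eqref{eq:solv}. It is essential that $Y$ does not depend on $\xi$. Note that $\mu(PU)=\mu(P)$ for unimodular $U$.

\begin{theorem}[defect formula]\label{thm:main}
Let $P$ be solvable, and let $Y$ attain the minimum in \eqref{eq:mu}. For generic $f$, the zero solution has an open neighborhood $\mathcal N$ such that the following hold on every nonempty open set $\mathcal V\subseteq\mathcal N$.
\begin{enumerate}
\item There is an endogenous representation of order $\mu(P)$ with $y=Y(d/dt)w$.
\item Every representation, endogenous or not, has order at least $\mu(P)$.
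\end{enumerate}
The genericity condition involves only the Taylor coefficients of orders $1,\dots,n\kappa+1$.
\end{theorem}

The proof uses genericity through two statements. The first says that a curve which moves in several element characteristics cannot lie in a small affine space.

\begin{lemma}\label{lem:curve}
For generic $f$, the following holds at every point $v\in\R^\kappa$ near $0$. Let $L$ be a nonempty set of equations. Let $\gamma=(\gamma_i)_{i\in L}$ be a smooth curve germ such that, for all $i\in L$, $\gamma_i(0)=v_i$, $\gamma_i'(0)\ne0$, and $f_i\circ\gamma_i$ is constant. Then every affine space containing $\gamma$ has dimension at least $|L|+1$.
\end{lemma}

The second statement concerns subsystems. Let $\K$ be the countable field generated by the coefficients of $P$. For a set $I$ of equations, choose a unimodular $U$ over $\K$ such that
\begin{align}
PU=\begin{bmatrix}P^*&\ast\\0&P^I\end{bmatrix},\qquad
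U^{-1}(d/dt)\,w=\begin{bmatrix}w^*\\ w^I\end{bmatrix}, \label{eq:split}
\end{align}
where the lower rows are the blocks in $I$ and $P^I$ has full column rank. The equations in $I$ form a solvable system in $w^I$ alone. The first group of columns of $U$ is a basis of the polynomial kernel of $P_I$, so $w^I$ is unique up to a unimodular change.

We call $I$ \emph{closed} if the rows $\xi_iP_i^*$, $i\notin I$, are linearly independent. The set of all equations is closed. For $I=\emptyset$ we put $\mu(P^I)=0$.

\begin{proposition}\label{prop:normal}
For generic $f$, the zero solution has a basic open neighborhood $\mathcal N$ with the following properties.
\begin{enumerate}
\item There is an endogenous representation of order $\mu(P)$ on $\mathcal N$, with state $\hat\zeta$ and output $\hat y=Y(d/dt)w$. The sequence $\sigma=(\hat\zeta,\hat y,\dot{\hat y},\dots)(0)$ ranges over an open set. Each derivative of $w$ at $t=0$ is a smooth function of finitely many entries of $\sigma$, and conversely.
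\item For every closed $I$, there are $\mu(P^I)$ scalar derivatives of $w^I$ at $t=0$ whose differentials with respect to $\sigma$ are independent throughout $\mathcal N$.
\end{enumerate}
\end{proposition}

Both statements are proved in the Appendix. Proposition~\ref{prop:normal} gives part 1) of Theorem~\ref{thm:main}.

\subsection{Proof of the lower bound}

We remove groups of equations one at a time and charge each group to its own directions in the space of $\zeta$. Lemma~\ref{lem:start} finds the first equations of a group. Lemma~\ref{lem:grow} adds the equations that these influence after one, two, or more integrations.

Fix a generic $f$. Shrink $\mathcal N$ so that Lemma~\ref{lem:curve} applies at $P(d/dt)w(0)$ for all $w\in\mathcal N$. Fix a representation \eqref{eq:rep} of order $\delta$ on a nonempty open set $\mathcal V\subseteq\mathcal N$.

\subsubsection{Choice of a base point}
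By Borel's theorem, every point $(\zeta,y,\dot y,\dots)$ of $O\times\R^q\times\R^q\times\cdots$ comes from a trajectory of \eqref{eq:rep}. Let $\mathcal O$ be the open set of points whose trajectories produce elements of $\mathcal N$. We regard $w=\varphi$ as a function on $\mathcal O$ and take time derivatives along the vector field
\[
g\cdot\partial_\zeta+\sum_{k\ge0}y^{(k+1)}\cdot\partial_{y^{(k)}}.
\]
Then \eqref{eq:sys} holds identically on $\mathcal O$. We write $[v]$ for the family of all time derivatives, of order zero or more, of the components of $v$.

Take finitely many entries of $\sigma$ that determine all the functions in part 2) of Proposition~\ref{prop:normal}. They define a smooth map on $\mathcal O$ that depends on finitely many coordinates. Its image contains an open set, since every element of $\mathcal V$ is produced. By Sard's theorem, the map is a submersion on a nonempty open set $\mathcal O'\subseteq\mathcal O$. Hence every $p\in\mathcal O'$ has the following property.
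\begin{itemize}
\item[(P1)] For every closed $I$, the differentials of $[w^I]$ at $p$ span a space of dimension at least $\mu(P^I)$.
\end{itemize}

Let $\mathcal F$ be the smallest ring of functions that contains $\K$, the coordinates, and the components of $g$ and $\varphi$, and is closed under partial derivatives. It is countable and closed under time derivatives. The boundary of the zero set of a continuous function is nowhere dense. By Baire's theorem, we can therefore fix $p\in\mathcal O'$ with a second property.
\begin{itemize}
\item[(P2)] Every member of $\mathcal F$ is nonzero at $p$ or vanishes near $p$.
\end{itemize}

From now on, $\partial_\zeta$ denotes the partial differential in $\zeta$ at $p$. For $X\subseteq\mathcal F$, let $\rk X$ be the dimension of the span of $\partial_\zeta X$. A \emph{basis} of $X$ is a subfamily $\alpha$ such that $\partial_\zeta\alpha$ is a basis of this span.

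A basis $\alpha$, suitable components of $\zeta$, and $y,\dot y,\dots$ form local coordinates at $p$. In these coordinates, every first partial derivative of a member of $\mathcal F$ is, by Cramer's rule, a member of $\mathcal F$ divided by a function that is nonzero at $p$. So it too is nonzero at $p$ or vanishes near $p$. In particular, each member of $X$ is, near $p$, a smooth function of $\alpha$ and finitely many derivatives of $y$.

We prove by induction on $|I|$ that
\begin{align}
\rk[w^I]\ge\mu(P^I)\qquad\text{for every closed }I. \label{eq:goal}
\end{align}
Unlike (P1), this concerns the differentials in $\zeta$ only. It implies the theorem. Indeed, when $I$ is the set of all equations, appending $w^*$ to an optimal output for $P^I$ gives $\mu(P)\le\mu(P^I)\le\rk[w^I]\le\delta$.

The case $I=\emptyset$ is trivial, so fix a nonempty closed set $I$. For the rest of this subsection we write $P$ and $w$ for $P^I$ and $w^I$. Thus $P$ has full column rank, and its blocks are indexed by $I$.

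\subsubsection{Spaces of leading coefficients}
For $\eta\in\R^\delta$, put
\[
h_\eta(s):=\sum_{k\ge0}\bigl(\partial_\zeta w^{(k)}\,\eta\bigr)s^{-k-1}.
\]
Let $\mathcal H$ be the real vector space of all sums of some $h_\eta$ and a polynomial vector. Its elements are analogous to the impulsive-smooth trajectories of \cite{hs}. For a polynomial matrix $Q$, the strictly proper part of $Qh_\eta$ is the series formed in the same way from $Q(d/dt)w$. Hence the definition of $\mathcal H$ is compatible with unimodular changes of $w$.

A \emph{weight} is a vector $c\in(\mathbb Z\cup\{\infty\})^I$. Put $I^*=\{i:c_i<\infty\}$ and $I^\infty=I\setminus I^*$, and define
\begin{align*}
\mathcal H(c)&:=\{h\in\mathcal H:\deg P_ih\le-c_i\ \text{for all }i\in I\},\\
G(c)&:=\bigl\{(\text{coefficient of }s^{-c_i}\text{ in }P_ih)_{i\in I^*}:h\in\mathcal H(c)\bigr\}.
\end{align*}
For an integer $\ell$, the weight $c-\ell$ has entries $c_i-\ell$. The projection onto the blocks in $L\subseteq I^*$ is denoted by $\pi_L$.

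To compute these spaces, apply \eqref{eq:split} to the set $I^\infty$, and call the lower parts $P^\infty$ and $w^\infty$. The matrix $P^*$ has full column rank. After column reduction over $\K$, we may assume that
\begin{align}
\diag(s^{c_i})\,P^*\,\diag(s^{-a_j})=\bar P+O(1/s), \label{eq:red}
\end{align}
where $s^{c_i}$ multiplies the whole $i$th block and $\bar P$ has full column rank. In particular, $\deg P^*_{ij}\le a_j-c_i$, and $\bar P_{ij}=0$ if $a_j<c_i$. If $c\ge0$, then all $a_j\ge0$.

Write $w_j$, $j\in J^*$, for the components of $w^*$. For an integer $\ell$, put
\begin{align*}
J_\ell&:=\{j\in J^*:a_j\le\ell\},\\
X_\ell&:=[w^\infty]\cup\{w_j^{(k)}:j\in J^*,\ 0\le k<a_j-\ell\},\\
E_\ell&:=\bigl\{(\partial_\zeta w_j^{(a_j-\ell-1)}\eta)_{j\in J^*\setminus J_\ell}:\partial_\zeta X_{\ell+1}\,\eta=0\bigr\}.
\end{align*}
Since $P^\infty$ and $\bar P$ have full column rank, an element $h\in\mathcal H$ lies in $\mathcal H(c-\ell)$ exactly when $h^\infty=0$ and $\deg h_j\le\ell-a_j$ for all $j\in J^*$. For $j\in J_\ell$, this restricts only the polynomial part of $h_j$, and the coefficient of $s^{\ell-a_j}$ is free. For the other components, it says that the polynomial parts vanish and that $\partial_\zeta X_{\ell+1}\eta=0$. Therefore
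\begin{align}
G(c-\ell)&=\bar P\,(\R^{J_\ell}\oplus E_\ell), \label{eq:G}\\
\dim E_\ell&=\rk X_\ell-\rk X_{\ell+1}. \label{eq:E}
\end{align}

Let $v=(w_j^{(a_j-1)})_{a_j\ge1}$, so that $X_0=X_1\cup v$. Choose a basis $\alpha$ of $X_1$, and extend it by $\beta\subseteq v$ to a basis of $X_0$. Near $p$ we have $v=\psi(\alpha,\beta,y,\dot y,\dots)$, and hence
\begin{align}
\dot v=\psi_\alpha\dot\alpha+\psi_\beta\dot\beta+\sum_k\psi_{y^{(k)}}\,y^{(k+1)}. \label{eq:chain}
\end{align}
Here $\dot\alpha\subseteq X_0$, and the image of $\psi_\beta$ at $p$ is $E_0$.

\begin{lemma}\label{lem:grow}
For every weight $c$, we have $G(c+1)\subseteq G(c)$. Moreover, for every $L\subseteq I^*$,
\begin{align*}
&\dim\pi_LG(c)-\dim\pi_LG(c+1)\\
&\qquad\ge\bigl|\{i\in L:c_i=0,\ \pi_iG(c+1)\ne0\}\bigr|.
\end{align*}
\end{lemma}

\begin{IEEEproof}
Let $W$ be the germ at $p$ of the submanifold on which $\alpha$, $\beta$, and all $y^{(k)}$ are constant. Every member of $X_0$ is constant on $W$, and $T_pW=\{\eta:\partial_\zeta X_0\eta=0\}$. By \eqref{eq:chain}, $\dot v-\dot v(p)\in E_0$ on $W$.

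On $W\times\R^{J_{-1}}$, define $\Phi=\bar P\omega$, where $\omega_j=w_j^{(a_j)}$ if $a_j\ge0$, and $\omega_j$ is the free coordinate if $a_j<0$. By \eqref{eq:G} with $\ell=0$, the map $\Phi$ takes values in a translate of $G(c)$. By \eqref{eq:G} with $\ell=-1$, the image of its differential at $(p,0)$ is $G(c+1)$. This proves the inclusion.

Let $L'$ be the set counted in the lemma, and assume that it is nonempty. Put $T=\pi_LG(c+1)$ and write $\pi_LG(c)=T\oplus C$. Choose $b\in T$ with $b_i\ne0$ for all $i\in L'$. The $T$-component of $\pi_L(\Phi-\Phi(p,0))$ is a submersion onto $T$. So there is a curve through $(p,0)$, with parameter $\tau$, along which this component equals $\tau b$. Along it, $\pi_L\Phi$ stays in a translate of $\R b\oplus C$. Its initial velocity lies in $T$, and hence equals $b$.

If $c_i=0$, then $P_i(d/dt)w-\Phi_i$ is a linear combination of members of $X_0$, so it is constant on $W$. Thus $\gamma_i=P_i(d/dt)w$, $i\in L'$, satisfies the hypotheses of Lemma~\ref{lem:curve} along our curve. We obtain $1+\dim C\ge|L'|+1$.
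\end{IEEEproof}

The next lemma adapts the highest-derivative argument of \cite{hilbert,sluis,rouchon} to the presence of $\zeta$.

\begin{lemma}\label{lem:start}
Suppose that $\rk[w]<\mu(P)$. Then there is a nonempty set $I_0\subseteq I$ such that the weight $c^0$, equal to $0$ on $I_0$ and to $1$ elsewhere, satisfies
\[
\dim\pi_LG(c^0)\ge|L|\qquad\text{for all }L\subseteq I_0.
\]
\end{lemma}

\begin{IEEEproof}
Use the preceding notation for the weight $c=0$. Then $w^\infty$ is absent and all $a_j\ge0$. Put $\omega=(w_j^{(a_j)})_j$, so that $X_{-1}=X_0\cup\omega$. Extend $(\alpha,\beta)$ by $\beta'\subseteq\omega$ to a basis of $X_{-1}$, and use the associated local coordinates. We first find a coordinate $\theta$ and a vector $b$ such that $\partial_\theta\omega(p)\ne0$ and, along the $\theta$-line through $p$,
\begin{align}
X_0\text{ is constant},\qquad \dot v-\dot v(p)\in E_0+\R b. \label{eq:line}
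\end{align}

If $\beta'$ is nonempty, take $\theta\in\beta'$ and $b=0$. Since $X_0$ is a function of $\alpha$, $\beta$, and the derivatives of $y$, \eqref{eq:line} follows from \eqref{eq:chain}.

Now let $\beta'$ be empty. Suppose that $X_{-1}$ is a function of $(\alpha,\beta)$ alone. Since it contains $w$, $\dot\alpha$, and $\dot\beta$, every member of $[w]$ is then a function of $(\alpha,\beta)$. By (P1), $\mu(P)\le|\alpha|+|\beta|\le\rk[w]$, contrary to the assumption.

So there is a largest $k$ such that $X_{-1}$ depends on a component $\theta$ of $y^{(k)}$. Write $X_0=\Psi(\alpha,\beta,y,\dots,y^{(k)})$, and differentiate in time as in \eqref{eq:chain}. The functions $\dot X_0$, $\dot\alpha$, and $\dot\beta$ belong to $X_{-1}$, so they do not depend on $y^{(k+1)}$. Differentiating with respect to $y^{(k+1)}$ gives $\Psi_{y^{(k)}}=0$. Thus $X_0$ is constant along the $\theta$-line, and $\partial_\theta\omega(p)\ne0$. In \eqref{eq:chain}, only $\dot\beta$ and the factor $\theta$ vary along this line. This gives \eqref{eq:line}, with $b$ a column of $\psi_{y^{(k-1)}}$, or with $b=0$ if $k=0$.

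Let $\gamma$ be the restriction of $P(d/dt)w$ to the $\theta$-line, with parameter zero at $p$. By \eqref{eq:G} and \eqref{eq:line}, there is a vector $\bar b$ such that
\[
\gamma-\gamma(0)=\bar P(\omega-\omega(p))\in G(0)+\R\bar b.
\]
As $\bar P$ is injective, the set $I_0=\{i:\gamma_i'(0)\ne0\}$ is nonempty. For $i\notin I_0$, the $\theta$-derivative of $P_i(d/dt)w$ vanishes at $p$, and hence near $p$. So $\gamma-\gamma(0)$ lies in
\[
Z:=\{z\in G(0)+\R\bar b:z_i=0\text{ for all }i\notin I_0\}.
\]
Lemma~\ref{lem:curve} gives $\dim\pi_LZ\ge|L|+1$ for every nonempty $L\subseteq I_0$. The subspace $Z\cap G(0)$ has codimension at most one in $Z$, and its elements come from elements of $\mathcal H(c^0)$. Hence $\dim\pi_LG(c^0)\ge\dim\pi_LZ-1\ge|L|$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of \eqref{eq:goal}]
Suppose that $\rk[w]<\mu(P)$, and take $I_0$ and $c^0$ from Lemma~\ref{lem:start}. Define a weight by
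\[
c_i:=-\max\{\deg P_ih:h\in\mathcal H(c^0)\}.
\]
Then $c\ge c^0$ and $\mathcal H(c)=\mathcal H(c^0)$. Moreover, $c_i=0$ exactly for $i\in I_0$, and $\pi_iG(c)\ne0$ for all $i\in I^*$. We use \eqref{eq:red}--\eqref{eq:E} for this weight, and put $I_\ell=\{i:c_i\le\ell\}$.

We claim that
\begin{align}
\dim\pi_LG(c-\ell)\ge|L\cap I_\ell|\qquad(L\subseteq I^*,\ \ell\ge0). \label{eq:hall}
\end{align}
For $\ell=0$, this follows from Lemma~\ref{lem:start} applied to $L\cap I_0$. Let $\ell\ge1$. By Lemma~\ref{lem:grow}, $G(c-\ell+1)\supseteq G(c)$, so this space has a nonzero projection on every block of $I^*$. The same lemma, applied to $c-\ell$, then gives
\[
\dim\pi_LG(c-\ell)\ge\dim\pi_LG(c-\ell+1)+|\{i\in L:c_i=\ell\}|.
\]
This proves \eqref{eq:hall} by induction on $\ell$.

Let $\bar R$ be the matrix with rows $\xi_i\bar P_i$, $i\in I^*$, and let $\rho_\ell$ be the rank of its columns in $J_\ell$. By \eqref{eq:G} and \eqref{eq:hall}, every $L\subseteq I_\ell$ satisfies
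\[
\rank\bar P_{L,J_\ell}+\dim E_\ell\ge|L|.
\]
Proposition~\ref{prop:rado} therefore yields
\begin{align}
|I_\ell|-\rho_\ell\le\dim E_\ell. \label{eq:pay}
\end{align}
For large $\ell$ we have $E_\ell=0$ and $I_\ell=I^*$, so $\bar R$ has full row rank. By \eqref{eq:red}, the rows $\xi_iP_i^*$, $i\in I^*$, are independent. Since $I$ is closed, block triangularity shows that $I^\infty$ is closed in the original system. It is smaller than $I$, and so $\mu(P^\infty)\le\rk[w^\infty]$ by induction.

Choose a column basis $J$ of $\bar R$ greedily, in increasing order of $a_j$. Then $|J|=|I^*|$ and $|J\cap J_\ell|=\rho_\ell$ for all $\ell$. By \eqref{eq:red}, the minor of $(\xi_iP_i^*)_{i\in I^*}$ on the columns $J$ is nonzero. By \eqref{eq:pay} and \eqref{eq:E}, its degree is
\begin{align*}
\sum_{j\in J}a_j-\sum_{i\in I^*}c_i
&=\sum_{\ell\ge0}\bigl(|I_\ell|-\rho_\ell\bigr)\le\sum_{\ell\ge0}\dim E_\ell\\
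&=\rk X_0-\rk[w^\infty]\le\rk[w]-\rk[w^\infty].
\end{align*}
Take as output the variables $w_j$, $j\in J^*\setminus J$, together with an optimal output for $P^\infty$. Up to a nonzero constant, the determinant in \eqref{eq:mu} is the product of this minor and the optimal determinant for $P^\infty$. Hence
\[
\mu(P)\le\rk[w]-\rk[w^\infty]+\mu(P^\infty)\le\rk[w],
\]
a contradiction. This proves \eqref{eq:goal} and Theorem~\ref{thm:main}.
\end{IEEEproof}

\subsection{Zero patterns and the minimum number of inputs}

System \eqref{eq:pat} is the case of \eqref{eq:sys} in which $w=(x,u)$ and each row of $P_i$ selects one argument of $f_i$. Up to the signs of the indeterminates, $R_\xi$ is then the generic matrix $[A-sF\mid B]$.

\begin{theorem}\label{thm:pattern}
Suppose that the generic matrix $[A-sF\mid B]$ has rank $n$. Then the generic defect of \eqref{eq:pat} is the smallest degree of a nonzero $n\times n$ minor of this matrix.
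\end{theorem}

\begin{IEEEproof}
For a set $J$ of $n$ columns, let $R_J$ be the corresponding submatrix of $R_\xi$, and let $Y_{\bar J}$ consist of the other columns of $Y$. By Laplace expansion, the determinant in \eqref{eq:mu} is $\sum_J\pm\det R_J\det Y_{\bar J}$. A monomial in $\xi$ determines $J$, so different summands cannot cancel. The degree of the sum is thus at least $\deg\det R_J$ for every nonzero summand. Conversely, if $Y$ selects the variables outside $J$, the determinant is $\pm\det R_J$. Now apply Theorem~\ref{thm:main}.
\end{IEEEproof}

In particular, generic flatness holds exactly when $m$ variables can be deleted so that the remaining graph has a perfect matching and no DM component with an s-arc. The same proof applies to patterns with higher derivatives.

As an example, let $F$ be diagonal and nonsingular, and let a single input reach every state. Let $\lambda_j$ be the number of states on a shortest path from the input to $x_j$. The minor that omits $x_j$ has degree $n-\lambda_j$. Hence the generic defect is $n-\max_j\lambda_j$.

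With exact coefficients, an optimal output need not be a variable. Consider $\dot x_i=\hat f_i(x)+u$ for $i=1,\dots,n$, where $n\ge2$. A constant change of state turns its generic linearization into one with a full generic $A$ and one dedicated input. So the generic defect is $n-2$. The output $x_1-x_2$ attains it, while each single variable leaves at least $n-1$ integrations.

\begin{theorem}[minimum input theorem]\label{thm:mit}
Suppose that the generic pencil $A-sF$ is regular. Let $r_d$ be the largest order of a nonzero minor of $A-sF$ of degree at most $d$, where the empty minor is $1$. Then MDP0 and MDP1 both have optimal value $n-r_d$. An optimal solution places one dedicated input at each equation outside such a minor.
\end{theorem}

\begin{IEEEproof}
Let $B$ be feasible for MDP0, with $m$ columns. By Theorem~\ref{thm:pattern}, some nonzero maximal minor of $[A-sF\mid B]$ has degree at most $d$. Take a perfect matching of this minor, and delete its input columns and the equations matched to them. This leaves a nonzero minor of $A-sF$ of order at least $n-m$. Each of its perfect matchings extends to one of the original minor, so its degree is at most $d$. Hence $m\ge n-r_d$.

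Conversely, take a minor that attains $r_d$, and add a dedicated input to each of the other $n-r_d$ equations. Its columns and the input columns give a nonzero maximal minor of the same degree. By Theorem~\ref{thm:pattern}, this $B$ is feasible for MDP1.
\end{IEEEproof}

For illustration, take the running example of \cite{ts} with the single input that solves MCP0 there. The nonlinear system is
\begin{gather*}
f_1(\dot x_1,x_1,u)=0,\qquad f_2(\dot x_1,\dot x_2,\dot x_3,x_1,u)=0,\\
f_3(x_3)=0.
\end{gather*}
The minors that omit $x_1$, $x_2$, and $u$ have degrees $1$, $1$, and $2$, and the remaining minor is zero. The linearization is structurally controllable, but the generic defect is one. Since $r_0=1$, flatness requires two inputs.

The difference can be much larger. If $F=I$ and $A$ is full, one input gives structural controllability. The degree of a minor of $A-sF$ is then the number of indices shared by its rows and columns. Hence defect at most $d\le n$ requires exactly $\lceil(n-d)/2\rceil$ inputs.

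\subsection{Intractability for state-space networks}

A feedback vertex set of a digraph is a set of vertices that meets every directed cycle. Finding its minimum size is NP-hard \cite{karp}.

\begin{theorem}\label{thm:hard}
Restrict to patterns in which $F$ is diagonal and nonsingular and the digraph of $A$ is acyclic. Computing the generic defect of \eqref{eq:pat} is NP-hard. For every fixed $d\ge0$, MDP0 and MDP1 are also NP-hard.
\end{theorem}

\begin{IEEEproof}
Given a digraph, add $d$ disjoint cycles and subdivide every arc once. Call the result $H$. Let $k$ be its number of vertices and $\nu$ the minimum size of a feedback vertex set. Then $\nu\ge d$, and computing $\nu$ is NP-hard. For each vertex $v$ of $H$, introduce states $x_v,z_v$, an input $u_v$, and two equations with the following arguments:
\begin{align*}
e_v&:\ \dot x_v,\ u_v;\\
e_v'&:\ \dot z_v,\ x_v,\ \text{and }u_{v'}\text{ for each arc }v'\to v.
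\end{align*}

We first show that a nonzero minor of order $r$ has degree at least $r-2k+\nu$. Let $M$ be a perfect matching of the minor with the most s-arcs. Let $\Lambda$ be the set of $v$ such that $M$ contains both $(e_v,u_v)$ and $(e_v',x_v)$. Suppose that $\Lambda$ contains a directed cycle, with successor map $v\mapsto v^+$. Replacing these edges along the cycle by $(e_v,x_v)$ and $(e'_{v^+},u_v)$ increases the number of s-arcs, which is impossible. So the complement of $\Lambda$ is a feedback vertex set.

Call one of the $2k$ equations \emph{lost} if no ordinary edge of $M$ covers it. If $v\notin\Lambda$, then $e_v$ is lost, or $e_v'$ is lost, or $e_v'$ is matched to some $u_{v'}$, in which case $e_{v'}$ is lost. Assign $v$ to one such lost equation. Each lost equation receives either at most one vertex or the two ends of an arc. One end of every arc is a subdivision vertex, and each cycle through it also contains the other end. We can therefore keep at most one vertex per lost equation and still meet all cycles. So at least $\nu$ equations are lost, and $M$ has at most $2k-\nu$ ordinary edges, as required.

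Conversely, let $S$ be a minimum feedback vertex set, and let $S'\subseteq S$. Take all rows $e_v$ and all columns $u_v$. Add the row $e_v'$ and the column $x_v$ for $v\notin S$, and the row $e_v'$ and the column $z_v$ for $v\in S'$. A perfect matching must contain $(e_v',z_v)$ for $v\in S'$ and $(e_v,u_v)$ for $v\in S$. At a sink $v$ of $H-S$, it must then contain $(e_v,u_v)$ and $(e_v',x_v)$. Removing sinks repeatedly shows that there is exactly one perfect matching. This minor has order $2k-\nu+|S'|$ and degree $|S'|$.

Taking $r=2k$ and $S'=S$, we see from Theorem~\ref{thm:pattern} that the generic defect is $\nu$.

For the MDPs, make each $u_v$ a state by adding an equation whose only argument is $\dot u_v$. The new equations have no ordinary edges, so both bounds remain valid. With $|S'|=d$, they give $r_d=2k-\nu+d$. By Theorem~\ref{thm:mit}, the optimal value is $3k-r_d=k+\nu-d$. Both constructions have the required form of $F$ and $A$.
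\end{IEEEproof}

\section{Conclusion}\label{sec:concl}

For a solvable descriptor system with generic nonlinear equations, the defect near an equilibrium is determined by the linear interconnection, and a linear output attains it. For zero patterns, passing from linear to nonlinear equations replaces the greatest common divisor of the maximal minors by a minor of least degree. This gives the exact number of inputs needed for every prescribed bound on the defect.

The results are local and generic. Special functions, including linear ones, may have a smaller defect. Terms of the form $B(x)u$ are not generic functions of $(x,u)$, so general control-affine systems are not covered. We also make no claim about the stability of the remaining inverse dynamics. It would be useful to know the least order of a representation whose inverse dynamics is stable.

\appendix

\subsection{Proof of Lemma~\ref{lem:curve}}

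Put $K=n\kappa+1$. Fix $L$, and let $l=|L|$. Suppose that a curve as in the lemma lies in an affine space of dimension at most $l$. After reparameterization, it has the form
\[
\gamma(\tau)=v_L+\Gamma\begin{bmatrix}\tau\\ \chi(\tau)\end{bmatrix},\qquad \chi(\tau)\in\R^{l-1},
\]
where $\chi(0)=\chi'(0)=0$ and every block of the first column of the matrix $\Gamma$ is nonzero. The entries of $\Gamma$ and the Taylor coefficients of $\chi$ up to order $K$ are at most $l\kappa+(l-1)K$ parameters.

Fix these parameters. The coefficients of $\tau,\dots,\tau^K$ in $f_i\circ\gamma_i$, $i\in L$, vanish. These are $lK$ linear conditions on the Taylor coefficients of $f$ at $v$ of orders $1,\dots,K$. They are independent. Indeed, if $\lambda_i$ is a linear form with $\lambda_i\gamma_i'(0)\ne0$, then $(\lambda_i(\gamma_i(\tau)-v_i))^k$ vanishes to order exactly $k$.

The coefficient vectors that admit such a curve thus lie in a semialgebraic set, independent of $v$, of codimension at least
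\[
lK-l\kappa-(l-1)K=K-l\kappa\ge1.
\]
Some nonzero polynomial vanishes on this set. Take the product of these polynomials over all $L$. If it is nonzero at the Taylor coefficients of $f$ at $0$, then it is nonzero at those at every nearby $v$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:normal}}

We combine the offsets of Jacobi and Pryce \cite{pryce}, obtained as in combinatorial relaxation \cite{murota95}, with the usual normal form for a vector relative degree \cite{isidori}.

\subsubsection{Offsets}
Append the rows of $Y$ to $P$ as $N-n$ further blocks, each with one row and with $f_i$ the identity. The resulting matrix $Q$ has $N$ blocks. Since the determinant in \eqref{eq:mu} is nonzero, some nonzero maximal minor of $Q$ uses one row of each block.

For $c\in\mathbb Z_{\ge0}^N$, column reduction of $\diag(s^{c_i})Q$ gives $U$, integers $a_j\ge0$, and a leading matrix $\bar Q$. The minor just mentioned shows that $\sum_ja_j-\sum_ic_i\ge0$. Choose $c$ to minimize this integer.

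We claim that the square matrix $\bar R$ with rows $\xi_i\bar Q_i$ is nonsingular. Otherwise, Proposition~\ref{prop:rado} gives a set $L$ with $\rho:=\rank\bar Q_L<|L|$. A constant column transformation of $\bar Q+O(1/s)$ leaves only $\rho$ nonzero columns in $\bar Q_L$. After the blocks in $L$ are multiplied by $s$, these columns have degree at most one, and the others have degree at most zero. Hence increasing $c_i$ by one on $L$ increases $\sum_ja_j$ by at most $\rho$. This contradicts minimality.

It follows that $\sum_ja_j-\sum_ic_i=\mu(P)$. We require of $f$ that $\bar R$ remain nonsingular at $\xi^0:=(df_i(0))_i$.

\subsubsection{Normal form}
Put $\tilde w=U^{-1}(d/dt)w$ and $z_i=f_i(Q_i(d/dt)w)$. The last $N-n$ of the $z_i$ form $\hat y$. Let
\[
X=(\tilde w_j^{(k)})_{k<a_j},\qquad \omega=(\tilde w_j^{(a_j)})_j.
\]
For $0\le l\le c_i$, the function $z_i^{(c_i-l)}$ involves only the $\tilde w_j^{(k)}$ with $k\le a_j-l$. Its gradient at $0$ with respect to the $\tilde w_j^{(a_j-l)}$ is the $i$th row of $\bar R$ at $\xi^0$. The entries of that row with $a_j<l$ are zero.

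So the functions $z_i^{(k)}$ with $k<c_i$ depend only on $X$ and have independent differentials at $0$. Complete them to coordinates on the space of $X$ by $\mu(P)$ components $\hat\zeta$ of $X$. Since $\bar R$ is nonsingular at $\xi^0$, the vector $\omega$ is a smooth function of $X$ and $(z_i^{(c_i)})_i$ near $0$.

Consequently, $\tilde w$ and the derivative of $\hat\zeta$ are smooth functions of $\hat\zeta$ and the $z_i^{(k)}$ with $k\le c_i$. Conversely, prescribe $\hat\zeta(0)$ and germs $z_i(t)$ for which these finitely many values are small at $t=0$. They determine $X(0)$, and the formula for $\omega$ becomes an explicit differential equation for $X$. It gives the unique nearby germ $\tilde w$ with the prescribed data. Setting $z_1=\dots=z_n=0$ and $w=U(d/dt)\tilde w$ proves part 1).

\subsubsection{Closed subsystems}
For a polynomial row vector $b$, the function $b(d/dt)w$ is a smooth function of $\hat\zeta$ and the derivatives of $z_1,\dots,z_N$. Suppose that its differential with respect to $\sigma$ vanishes at the zero solution. Then its linear part is a combination of the linear parts of the derivatives of $z_1,\dots,z_n$. That is, $b$ is a polynomial combination of the rows of $R_{\xi^0}$.

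Let $I$ be closed, and let $N_I$ be the number of components of $w^I$. We require of $f$ that the rows $\xi_i^0P_i^*$, $i\notin I$, be independent. In the coordinates \eqref{eq:split}, a combination of the rows of $R_{\xi^0}$ that involves only $w^I$ then uses only rows in $I$. So the differentials of the derivatives of $w^I$ span a space whose dimension is at least that of
\[
\R[s]^{1\times N_I}\Big/\sum_{i\in I}\R[s]\,\xi_i^0P_i^I .
\]
If $N_I>|I|$, this dimension is infinite. If $N_I=|I|$, it is the degree of $\det(\xi_i^0P_i^I)_{i\in I}$, which equals $\mu(P^I)$ for generic $\xi^0$.

In either case, some $\mu(P^I)$ of these differentials are independent at the zero solution, and hence near it. There are finitely many sets $I$, so part 2) follows. \hfill$\blacksquare$

\end{document}
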